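# OPTIMAL FEASIBILITY RATE OF PROJECTION SWEEPS WITH PREASSIGNED COEFFICIENTS FOR QUADRATIC MINIMIZATION WITH COUNTABLE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all methods which project onto $N$ closed convex subsets of a Hilbert space in $m$ increasing or decreasing sweeps and combine earlier points with preassigned real coefficients. We prove that, for $N\ge4$ and initial distance at most one from the intersection, the best worst-case value of the largest constraint violation has order $\min\{1,(\log N)/m\}$. For a strongly positive quadratic objective with countably many closed convex constraints, we construct a strongly convergent process of this kind whose $n$th iterate is within $O((\log k)/n)$ of the $k$th set for $n\ge k^2$. The factor $\log k$ cannot be improved in this class.

*2020 Mathematics Subject Classification.* 47H09, 47J25, 65K10, 90C60.

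*Key words and phrases.* Quadratic minimization, metric projection, W-mapping, lower bound, noncommutative polynomial.

## 1. Introduction

Suppose that $C_1,C_2,\dots$ are closed convex subsets of a real Hilbert space $H$ with a common point. For $u\in H$ and a strongly positive operator $A$, consider

$$\text{(P)}\qquad \min\Big\{f(x)=\frac12\langle Ax,x\rangle-\langle u,x\rangle : x\in\bigcap_{k=1}^\infty C_k\Big\}.$$

Following the work of Yamada, Ogura, Yamashita and Sakaniwa [18] on finitely many constraints, Kirihara, Kurokawa and Takahashi [8] solved (P) by the process

$$x_{n+1}=\beta_nu+(I-\beta_nA)W_nx_n. \tag{1.1}$$

Here $W_n=U_{n,1}$ is the W-mapping [16] given by $U_{n,n+1}=I$ and $U_{n,k}=\alpha_kT_kU_{n,k+1}+(1-\alpha_k)I$, where $T_k$ is nonexpansive with fixed point set $C_k$. They proved strong convergence when $0<\alpha_k\le b<1$, $\beta_n\in[0,1]$, $\beta_n\to0$, $\sum\beta_n=\infty$ and $\sum|\beta_{n+1}-\beta_n|<\infty$.

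Each step of (1.1) is one sweep through the constraints, but exponentially many sweeps may pass before a given constraint is felt. Indeed, let $H=\mathbb R$, $A=I$, $x_1=u=1$, $T_k=0$ and $T_j=I$ for $j\ne k$. Then $x_{n+1}\ge(1-b^k)^n$, while $C_k=\{0\}$. We ask how far this can be improved if the $T_k$ are metric projections, the coefficients are chosen freely in advance, and all earlier points may be reused.

Rates are known for particular processes. Sulaver [17] allowed arbitrary $\alpha_k\in(0,1)$, controlled the residuals with weights of total mass at most one, and derived rates under an error bound. Barros, Guigues, Behling and Santos [2] gave rates for Halpern-type methods under Hölder error bounds. Without an error bound, Nesterov's method [13] applied to the mean squared distance from $N$ sets makes the largest violation $O(\sqrt N/m)$ in $m$ sweeps. In the other direction, lower bounds of order $1/m$ are known for the residual of one operator [12, 15]. Oswald [14] showed that one particular method, successive overrelaxation, can deteriorate logarithmically with the number of equations. We know of no earlier lower bound on the largest violation which grows with $N$ and allows arbitrary coefficients and memory.

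In this paper, we prove that the optimal order is $\min\{1,(\log N)/m\}$ among methods with $m$ monotone sweeps and preassigned coefficients. The lower bound holds already for $A=I$ and linear subspaces. Moreover, with $o(\log N)$ sweeps no such method is asymptotically better, in the worst case, than returning its initial point. We then obtain a strongly convergent process for (P) with the optimal dependence $\log k$ on the index of a constraint. The lower bounds apply a fortiori to nonexpansive mappings, whereas the upper bounds use metric projections.

## 2. Preliminaries

We write $P_k$ for the metric projection onto $C_k$ and $d(x,C_k)=\|x-P_kx\|$. Recall that

$$\langle x-P_kx,P_kx-z\rangle\ge0\qquad(x\in H,\ z\in C_k). \tag{2.1}$$

A bounded self-adjoint operator $A$ is $\gamma$-strongly positive if $A\ge\gamma I$ with $\gamma>0$. In that case (P) has a unique solution $z$, and $\langle Az-u,x-z\rangle\ge0$ for all $x\in\bigcap_kC_k$; see [8, Lemma 3.3]. A Euclidean space is a finite-dimensional real Hilbert space, and $\log$ is the natural logarithm.

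A *scheme* for $N$ sets consists of indices $\sigma(1),\dots,\sigma(M)\in\{1,\dots,N\}$ and real numbers $a_{ij}$. Given $u$ and $C_1,\dots,C_N$, its *output* $x$ is defined by

$$t_0=u,\qquad t_i=P_{\sigma(i)}\Big(\sum_{j<i}a_{ij}t_j\Big)\quad(1\le i\le M),\qquad x=\sum_{j=0}^Ma_{M+1,j}t_j .$$

We require that $x=u$ when all sets equal $H$. The indices and coefficients do not depend on $H$, $u$ or the sets. There is no condition on their signs or sizes. The scheme *has $m$ sweeps* if $\sigma$ can be cut into at most $m$ consecutive pieces, each nondecreasing or nonincreasing. Putting some of the sets equal to $H$ gives a scheme for the remaining sets with no more sweeps.

For $A=I$, $x_1=u$ and $T_k=P_k$, the point $x_{m+1}$ of (1.1) is the output of a scheme with $m$ sweeps. Cyclic and parallel projections, Dykstra's algorithm, and their inertial or averaged versions with preassigned parameters are also schemes.

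**Lemma 2.1.** *Let $V_1,\dots,V_n$ be skew-symmetric operators of norm at most one on a Euclidean space. Put $S=e^{c_nV_n}\cdots e^{c_1V_1}$ and $\tau=\sum_j|c_j|$, where $c_j\in\mathbb R$. Then*

$$\|S-I\|\le\tau,\qquad \Big\|S-I-\sum_jc_jV_j\Big\|\le\frac{\tau^2}2 .$$

*Proof.* Let $V(t)=(\operatorname{sgn}c_j)V_j$ on consecutive intervals of lengths $|c_j|$. The solution of $S'(t)=V(t)S(t)$, $S(0)=I$, is orthogonal and satisfies $S(\tau)=S$. Hence $\|S(t)-I\|\le t$. The second expression is the norm of $\int_0^\tau V(t)(S(t)-I)\,dt$. □

## 3. Polynomials in projections and sweeps with memory

Let $G$ be the group with generators $s_1,\dots,s_N$ and relations $s_k^2=1$. We identify each element with its reduced word, in which adjacent letters differ. The real group algebra has the involution $g^*=g^{-1}$. If $\mathbf P=(P_1,\dots,P_N)$ consists of orthogonal projections and $p=\sum_gp_gg$, then $p(\mathbf P)$ is obtained by substituting $2P_k-I$ for $s_k$.

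For a sequence $\sigma$ of length $M$, put

$$\Sigma_0=\{1\},\qquad \Sigma_i=\Sigma_{i-1}\cup s_{\sigma(i)}\Sigma_{i-1}.$$

By induction, the output of a scheme on closed linear subspaces is $p(\mathbf P)u$, where $p$ depends only on the scheme and is supported in $\Sigma_M$.

**Lemma 3.1.** *For $i\ge1$, every proper suffix of an element of $\Sigma_i$ belongs to $\Sigma_{i-1}$. Every element of $\Sigma_i\setminus\Sigma_{i-1}$ begins with $s_{\sigma(i)}$.*

*Proof.* Inductively, $\Sigma_{i-1}$ contains all suffixes of its elements. Let $g=sh\notin\Sigma_{i-1}$ with $s=s_{\sigma(i)}$ and $h\in\Sigma_{i-1}$. If $h$ began with $s$, then $g$ would be a suffix of $h$. So $sh$ is reduced, and its proper suffixes are suffixes of $h$. □

The next lemma represents a contractive polynomial by a product of orthogonal operators which uses the projections in the given order. Its first step is the separation argument for noncommutative sums of squares; compare McCullough [11]. Its second step follows the degree reduction of quantum signal processing [6]. A related converse to the polynomial method is given in [1].

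**Lemma 3.2.** *Let $p$ be supported in $\Sigma_M$, and suppose that $\|p(\mathbf P)\|\le1$ for all $\mathbf P$ on Euclidean spaces. Then there are a Euclidean space $E$, unit vectors $\phi,\psi\in E$ and orthogonal operators $O_1,\dots,O_M$ on $E$ such that, for all $\mathbf P$ and $u$,*

$$p(\mathbf P)u=(\phi^*\otimes I)D_M\cdots D_1(\psi\otimes u),$$

*where $D_i=I\otimes P_{\sigma(i)}+O_i\otimes(I-P_{\sigma(i)})$ and $\phi^*=\langle\phi,\cdot\rangle$.*

*Proof.* Put $\Sigma=\Sigma_M$. In the finite-dimensional space of self-adjoint elements supported in $\Sigma^{-1}\Sigma$, consider the convex cone

$$\mathcal K=\Big\{\sum_{g,h\in\Sigma}Z_{gh}\,g^{-1}h: Z\text{ is symmetric positive semidefinite}\Big\}.$$

It is closed, since the coefficient of $1$ is the trace of $Z$. We claim that $1-p^*p\in\mathcal K$.

Otherwise some linear functional $\lambda$ is nonnegative on $\mathcal K$ and negative at $1-p^*p$. The matrix $\frac12\lambda(g^{-1}h+h^{-1}g)$ is positive semidefinite, so it is the Gram matrix of vectors $\xi_g\in\mathbb R^\Sigma$. For each $k$, the assignment

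$$\xi_g\mapsto\xi_{s_kg}\qquad(g\in\Sigma\cap s_k\Sigma)$$

preserves inner products. It therefore defines an orthogonal involution of the span of these vectors. Extend it by the identity on the orthogonal complement, and write it as $2P_k-I$. By Lemma 3.1, $\xi_g=g(\mathbf P)\xi_1$ for all $g\in\Sigma$. Thus

$$\lambda(1-p^*p)=\|\xi_1\|^2-\|p(\mathbf P)\xi_1\|^2\ge0,$$

a contradiction.

Write a matrix $Z$ representing $1-p^*p$ as the Gram matrix of vectors $z_g\in\mathbb R^\Sigma$. Put $E=\mathbb R\oplus\mathbb R^\Sigma$, $q_g=(p_g,z_g)$ and $\phi=(1,0)$. Then $p_g=\langle\phi,q_g\rangle$, and the formal sum $Q=\sum_gq_g\otimes g$ satisfies

$$Q^*Q=\sum_{g,h}\langle q_g,q_h\rangle g^{-1}h=1. \tag{3.1}$$

Next we show by induction on $i$ that every $Q$ supported in $\Sigma_i$ and satisfying (3.1) equals $D_i\cdots D_1(\psi\otimes1)$ with $\|\psi\|=1$. Here $P_k$ stands for $(1+s_k)/2$. The case $i=0$ is clear.

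Let $i\ge1$, $s=s_{\sigma(i)}$ and $g,h\in\Sigma_i\setminus\Sigma_{i-1}$. Since $sh\in\Sigma_{i-1}$, we have $g^{-1}sh\ne1$. Comparing the coefficients of this element in (3.1), we get

$$\sum_{w\in G}\langle q_{wg},q_{wsh}\rangle=0.$$

If $w\notin\{1,s\}$, then one of $w$ and $ws$ is a nonempty reduced word not ending in $s$. Both $g$ and $h$ begin with $s$. Hence $g$ is a proper suffix of $wg$, or $h$ is a proper suffix of $wsh$. By Lemma 3.1, the corresponding term vanishes. Therefore

$$\langle q_g,q_{sh}\rangle+\langle q_{sg},q_h\rangle=0 .$$

So the families $q_{sg}+q_g$ and $q_{sg}-q_g$, indexed by $g\in\Sigma_i\setminus\Sigma_{i-1}$, have the same Gram matrix. Choose an orthogonal $O_i$ which maps the first family to the second, and put $Q'=D_i^*Q$. Since $D_iD_i^*$ is the identity, $Q=D_iQ'$ and $Q'$ satisfies (3.1). Since $s\Sigma_i=\Sigma_i$, the sum $Q'$ is supported in $\Sigma_i$. Its coefficient at $g\in\Sigma_i\setminus\Sigma_{i-1}$ is

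$$\tfrac12(q_g+q_{sg})+\tfrac12O_i^{-1}(q_g-q_{sg})=0.$$

Thus the induction hypothesis applies to $Q'$. Taking $i=M$ and applying $\phi^*\otimes I$ completes the proof. □

We now construct random angles which reach a height of order $\delta L$, although one sweep notices a change of order $\delta$ only. The construction uses the ternary martingale analogue of the Hilbert transform; compare Janson [7].

Let $L\ge1$, $\delta>0$ and $I_0=\{1,\dots,3^L\}$. Choose $\omega_1,\dots,\omega_L$ independently and uniformly from $\{1,2,3\}$. Number the three consecutive thirds of $I_{l-1}$ from left to right. Let $I_l$, $I_l^+$ and $I_l^-$ be those numbered $\omega_l$, $\omega_l-1$ and $\omega_l+1$ modulo $3$. Write $I_L=\{\kappa\}$ and put

$$c_j=\pm\delta\,3^{l-L}\quad(j\in I_l^\pm),\qquad c_j=0\quad(j=\kappa\text{ or }j>3^L),\qquad \theta_k=\sum_{j<k}c_j .$$

Level $l$ contributes $\delta$ to $\theta_\kappa$ if $\omega_l=2$, and zero otherwise. Hence

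$$\theta_1=0,\qquad\theta_k=0\quad(k>3^L),\qquad \theta_\kappa=\delta\cdot\#\{l:\omega_l=2\}. \tag{3.2}$$

**Lemma 3.3.** *Let $n=3^L$. Let $V_1,\dots,V_n$ be nonrandom skew-symmetric operators of norm at most one on a Euclidean space, and let $\xi$ be a nonrandom unit vector. Then*

$$\mathbb E\,\|e^{c_nV_n}\cdots e^{c_1V_1}\xi-\xi\|\le\delta(2+5\delta L).$$

*Proof.* Let $F_l$, $K_l$ and $S_l$ be the ordered products of the factors with $j<\min I_l$, with $j>\max I_l$, and with $j\in I_l^+\cup I_l^-$, respectively. They are orthogonal and depend only on $\omega_1,\dots,\omega_l$. The whole product is $K_LF_L$, and

$$K_0=F_0=I,\qquad K_lF_l=K_{l-1}S_lF_{l-1}.$$

For an interval $B$, let $V(B)$ be the mean of $V_j$ over $j\in B$. Put $X_l=V(I_l^+)-V(I_l^-)$ and $\xi_l=F_l\xi$. Lemma 2.1 gives $\|S_l-I-\delta X_l\|\le2\delta^2$ and $\|\xi_l-\xi_{l-1}\|\le2\delta$. Telescoping, we obtain

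$$\|K_LF_L\xi-\xi\|\le\delta\Big\|\sum_{l=1}^LK_{l-1}X_l\xi_{l-1}\Big\|+2\delta^2L. \tag{3.3}$$

Given $\omega_1,\dots,\omega_{l-1}$, the mean of $X_l$ is zero. So the terms of the sum are orthogonal in $L^2$.

Three vectors $v_1,v_2,v_3$ with mean $\bar v$ satisfy $\frac13\sum_{i<j}\|v_i-v_j\|^2=\sum_i\|v_i\|^2-3\|\bar v\|^2$. Apply this to the vectors $V(B)\xi_{l-1}$, where $B$ runs over the thirds of $I_{l-1}$. Then

$$\begin{aligned}
\mathbb E\|X_l\xi_{l-1}\|^2&=3\,\mathbb E\big(\|V(I_l)\xi_{l-1}\|^2-\|V(I_{l-1})\xi_{l-1}\|^2\big)\\
&\le3\,\mathbb E\big(\|V(I_l)\xi_l\|^2-\|V(I_{l-1})\xi_{l-1}\|^2\big)+12\delta .
\end{aligned}$$

Hence the sum in (3.3) has $L^2$ norm at most $\sqrt{3+12\delta L}\le2+3\delta L$. □

For the upper bounds we use a resolvent splitting on a graph, of the type developed by Malitsky and Tam [10] and by Bredies, Chenchene and Naldi [4]. Our graph is modelled on the dyadic decomposition in the Rademacher–Menshov inequality.

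Call a pair $(i,j)$ of positive integers an *edge* if $j-i\in\{1,2,4,\dots\}$ and $j-i$ divides $i$. Give it the weight $w_{ij}=1/(q+1)$, where $2^q\le i<2^{q+1}$. For a finitely supported family $r=(r_{ij})$ of vectors indexed by edges, put $\|r\|_w^2=\sum w_{ij}\|r_{ij}\|^2$. When $N$ is a power of two, let $\mathcal E_N$ be the set of edges with $j\le N$.

**Lemma 3.4.** *For real numbers $b_1,\dots,b_N$, we have $\sum_{\mathcal E_N}w_{ij}(b_i-b_j)=b_1-b_N$. Further, for each $k$ there is an increasing path $\pi_k$ from $1$ to $k$ such that, for all $r$,*

$$\Big\|\sum_{(i,j)\in\pi_k}r_{ij}\Big\|\le3(\log k)\|r\|_w .$$

*Proof.* The edges with $2^q\le i<2^{q+1}$ form $q+1$ paths from $2^q$ to $2^{q+1}$, with strides $1,2,\dots,2^q$. The identity follows by telescoping along them.

If $2^q\le k<2^{q+1}$, let $\pi_k$ pass through $1,2,4,\dots,2^q$ and then add the remaining binary digits of $k$, largest first. Then

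$$\sum_{\pi_k}w_{ij}^{-1}\le\tfrac12q(q+1)+q(q+1)\le3q^2\le9(\log k)^2,$$

and the Schwarz inequality applies. □

Let $N$ be a power of two, let $y\in H$, and let $r$ be supported in $\mathcal E_N$. The *sweep with memory* of length $N$, applied to $(y,r)$, computes

$$\begin{aligned}
t_1&=P_1\Big(y-\sum_jw_{1j}r_{1j}\Big),\\
t_k&=P_k\Big(\frac1{d_k}\Big[\sum_iw_{ik}(t_i+r_{ik})-\sum_jw_{kj}r_{kj}\Big]\Big)\qquad(2\le k\le N),\\
r'_{ij}&=r_{ij}+t_i-t_j\qquad((i,j)\in\mathcal E_N).
\end{aligned} \tag{3.4}$$

The sums run over edges in $\mathcal E_N$, $d_k=\sum_iw_{ik}$ for $k\ge2$, and $r'$ vanishes outside $\mathcal E_N$.

**Lemma 3.5.** *For every $z\in C_1\cap\dots\cap C_N$,*

$$\|t_N-z\|^2+\|r'\|_w^2\le\|y-z\|^2-\|y-t_1\|^2+\|r\|_w^2 .$$

*Proof.* Put $d_1=1$. Multiply (2.1) for the $k$th projection by $2d_k$ and add. This gives

$$0\le2\langle y-t_1,t_1-z\rangle+2\sum_{\mathcal E_N}w_{ij}\big(\langle t_i-t_j,t_j-z\rangle-\langle r_{ij},t_i-t_j\rangle\big).$$

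The first term equals $\|y-z\|^2-\|y-t_1\|^2-\|t_1-z\|^2$. Twice the expression in parentheses equals

$$\|t_i-z\|^2-\|t_j-z\|^2+\|r_{ij}\|^2-\|r'_{ij}\|^2 .$$

Now use the identity of Lemma 3.4. □

## 4. Main theorem

The following lower bound is our principal result.

**Theorem 4.1.** *Let $N\ge4$ and $m\ge1$, and consider any scheme for $N$ sets with $m$ sweeps.*

(1) *There are a Euclidean space $H$, linear subspaces $C_1,\dots,C_N$ and a unit vector $u$ for which the output $x$ satisfies*

$$\max_{k\le N}d(x,C_k)\ge\frac1{1400}\min\Big\{1,\frac{\log N}m\Big\}.$$

(2) *For every $\varepsilon>0$ there is $c>0$, depending only on $\varepsilon$, such that if $m\le c\log N$, then these data can be chosen with $\max_kd(x,C_k)\ge1-\varepsilon$.*

*Proof.* Let $p$ be the polynomial of the scheme. An immediate repetition of an index in $\sigma$ does not change the final set $\Sigma_M$, and inserting indices can only enlarge it. So we may regard $p$ as supported in the set associated with exactly $m$ full sweeps, each equal to $1,\dots,N$ or $N,\dots,1$.

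Let $\nu$ be the supremum of $\|p(\mathbf P)\|$ over orthogonal projections on Euclidean spaces. Since $p(I,\dots,I)=I$, we have $1\le\nu\le\sum_g|p_g|$. Fix $\eta\in(0,1)$. Choose a Euclidean space $X$, projections $\mathbf P^0=(P_k^0)$ on $X$ and a unit vector $v\in X$ such that $y=p(\mathbf P^0)v$ satisfies $\|y\|\ge(1-\eta)\nu$.

Put $L=\lfloor\log_3(N-1)\rfloor\ge1$, and take the angles of (3.2), with $\delta$ to be chosen. Define

$$H=X\oplus X,\quad J(a,b)=(-b,a),\quad u=(v,0),\quad C_k=e^{\theta_kJ}\big(P_k^0X\oplus\{0\}\big).$$

Let $x^\theta$ be the output for these data. If all angles are replaced by zero, the output is $x^0=(y,0)$. Put $\Delta=\|x^\theta-x^0\|/\nu$. We first show that

$$\mathbb E\Delta\le m\delta(2+5\delta L). \tag{4.1}$$

Apply Lemma 3.2 to $p/\nu$, and let $U_i^\theta$ be the product of the orthogonal factors in the $i$th sweep. As in the hybrid argument of Bennett, Bernstein, Brassard and Vazirani [3], we replace one sweep at a time and obtain

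$$\Delta\le\sum_{i=1}^m\|(U_i^\theta-U_i^0)\zeta_i\|,\qquad \zeta_i=U_{i-1}^0\cdots U_1^0(\psi\otimes u).$$

The unit vectors $\zeta_i$ are not random.

Consider an increasing sweep $U^0=D_N\cdots D_1$, and write $J$ also for $I\otimes J$. Rotating the subspaces replaces $D_k$ by $e^{\theta_kJ}D_ke^{-\theta_kJ}$. Since $\theta_1=\theta_N=0$,

$$U^\theta=D_Ne^{-c_{N-1}J}D_{N-1}\cdots e^{-c_1J}D_1=U^0e^{c_{N-1}V_{N-1}}\cdots e^{c_1V_1},$$

where $V_j=-(D_j\cdots D_1)^{-1}J(D_j\cdots D_1)$. These operators are nonrandom, skew-symmetric and of norm one. By Lemma 3.3,

$$\mathbb E\|(U^\theta-U^0)\zeta\|\le\delta(2+5\delta L)$$

for every nonrandom unit vector $\zeta$. For a decreasing sweep, $(U^\theta)^{-1}$ has the form just considered, and

$$\|(U^\theta-U^0)\zeta\|=\|((U^\theta)^{-1}-(U^0)^{-1})U^0\zeta\|.$$

So the same estimate holds, and (4.1) follows.

Write $x^\theta=(x',x'')$ and $\rho=\max_kd(x^\theta,C_k)$. From $C_1\subset X\oplus\{0\}$ and $C_\kappa\subset e^{\theta_\kappa J}(X\oplus\{0\})$, we have

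$$\|x''\|\le\rho,\qquad\|x''\cos\theta_\kappa-x'\sin\theta_\kappa\|\le\rho .$$

Also $\|x'\|\ge\|x'\|/\nu\ge1-\eta-\Delta$. Therefore

$$\rho\ge(1-\eta-\Delta)\frac{|\sin\theta_\kappa|}{1+|\cos\theta_\kappa|}. \tag{4.2}$$

To prove (1), take $\eta=1/10$ and $\delta=\min\{1/L,1/(42m)\}$. Then $0\le\theta_\kappa\le\delta L\le1$, $\mathbb E\theta_\kappa=\delta L/3$ and $\mathbb E\Delta\le1/6$. The fraction in (4.2) is $\tan(\theta_\kappa/2)\ge\theta_\kappa/2$. Hence $\rho\ge(9/10-\Delta)\theta_\kappa/2$, which is trivial when the first factor is negative. Thus

$$\mathbb E\rho\ge\frac{\delta L}2\Big(\frac3{10}-\frac16\Big)=\frac1{15}\min\Big\{1,\frac L{42m}\Big\}.$$

Since $N\le3^{L+1}\le9^L$, we have $\log N\le2.2L$. So some realization satisfies (1).

To prove (2), take $\delta=3\pi/(2L)$. Then $\theta_\kappa$ has mean $\pi/2$ and variance $\pi^2/(2L)$, and $\mathbb E\Delta=O(m/L)$ with an absolute constant. If $1\le m\le c\log N$, both $1/L$ and $m/L$ are at most $2.2c$. By the inequalities of Chebyshev and Markov, for $c$ small enough in terms of $\eta$, some realization has $|\theta_\kappa-\pi/2|\le\eta$ and $\Delta\le\eta$. For $\eta$ small enough in terms of $\varepsilon$, (4.2) gives $\rho\ge1-\varepsilon$. □

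The bound is attained up to a constant factor.

**Theorem 4.2.** *For all $N,m\ge1$ there is a scheme with $m$ sweeps having the following property. For closed convex subsets $C_1,\dots,C_N$ of any real Hilbert space, any $u$ and any $z\in\bigcap_kC_k$, its output satisfies*

$$d(x,C_k)\le\frac{3\log k}{m}\|u-z\|\qquad(1\le k\le N).$$

*Proof.* By adding copies of $H$, we may suppose that $N$ is a power of two. Start from $(y,r)=(u,0)$ and perform (3.4) $m$ times, replacing $(y,r)$ by $(t_N,r')$ each time. Let $\bar t_k\in C_k$ be the mean of the $m$ values of $t_k$, and put $x=\bar t_1$. This defines a scheme.

The final memory is $r_{ij}=m(\bar t_i-\bar t_j)$, and $\|r\|_w\le\|u-z\|$ by Lemma 3.5. Lemma 3.4 gives $m\|\bar t_1-\bar t_k\|\le3(\log k)\|u-z\|$. □

The scheme $x=u$ has violation at most $\|u-z\|$. Hence, for $N\ge4$, the best worst-case violation over data with $d(u,\bigcap_kC_k)\le1$ lies between $\frac1{1400}$ and $3$ times $\min\{1,(\log N)/m\}$.

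**Remark.** Theorem 4.1 fails if the coefficients may depend on the computed points. Indeed, one sweep suffices to project onto the remotest set. By (2.1), the squares of the largest violations along the resulting sequence have sum at most $\|u-z\|^2$. So one of its first $m$ points has violation at most $\|u-z\|/\sqrt m$, whatever $N$ is.

## 5. Applications

We return to (P). Like (1.1), the following process applies $A$ once and makes at most $n$ projections at step $n$. It also stores one vector for each edge in use. The weighted average is the usual one for strongly convex problems; see [9].

**Theorem 5.1.** *Let $C_1,C_2,\dots$ be closed convex subsets of a real Hilbert space $H$ with a common point. Let $A$ be $\gamma$-strongly positive, let $u,v_0\in H$, and let $z$ solve (P). Fix $a\ge2\|A\|/\gamma$ and put*

$$\mu_n=n+a,\qquad\beta_n=\frac2{\gamma\mu_n},\qquad N_n=2^{\lfloor\log_2n\rfloor},\qquad r^0=0 .$$

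*For $n\ge1$, apply the sweep (3.4) of length $N_n$ to*

$$y=\beta_nu+(I-\beta_nA)v_{n-1},\qquad r=\frac{\mu_{n-1}}{\mu_n}r^{n-1}.$$

*Denote its results by $t_k^n$ and $r^n$, and put*

$$v_n=t^n_{N_n},\qquad S_n=\sum_{l=1}^n\mu_l,\qquad x_n=\frac1{S_n}\sum_{l=1}^n\mu_lt_1^l .$$

*Then $x_n\to z$ strongly. Moreover, there is $K$ such that, for all $n,k\ge1$,*

$$f(x_n)-f(z)\le\frac K{n^2},\qquad d(x_n,C_k)\le K\Big(\frac{\log k}n+\frac{k^2}{n^2}\Big).$$

*Proof.* Fix $n$, and write $v=v_{n-1}$ and $t=t_1^n$. We have

$$\|y-z\|^2-\|y-t\|^2=\|v-z\|^2-\|v-t\|^2-2\beta_n\langle Av-u,t-z\rangle .$$

Expanding $f$ at $v$ gives

$$\langle Av-u,t-z\rangle\ge f(t)-f(z)+\frac\gamma2\|v-z\|^2-\frac{\|A\|}2\|v-t\|^2 .$$

Put $\Phi_n=\mu_n^2(\|v_n-z\|^2+\|r^n\|_w^2)$. Since $\beta_n\|A\|\le1$ and $\mu_n^2(1-\gamma\beta_n)\le\mu_{n-1}^2$, Lemma 3.5 yields

$$\Phi_n+\frac{4\mu_n}\gamma\big(f(t_1^n)-f(z)\big)\le\Phi_{n-1}.$$

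By summation and the convexity of $f$,

$$\Phi_n+\frac{4S_n}\gamma\big(f(x_n)-f(z)\big)\le\Phi_0. \tag{5.1}$$

As $S_n\ge n^2/2$, this proves the estimate for $f(x_n)$. Since $f$ is coercive, $R=\sup_n\|x_n-z\|$ is finite. Since $f$ is bounded below, (5.1) also gives $\mu_n\|r^n\|_w\le K_1\sqrt{S_n}$ for some $K_1$.

For $n\le2k$, we have $d(x_n,C_k)\le R\le4Rk^2/n^2$. Let $n>2k$. Every sweep with index $l>2k$ contains the path $\pi_k$, and on each of its edges

$$\mu_lr^l_{ij}-\mu_{l-1}r^{l-1}_{ij}=\mu_l(t_i^l-t_j^l).$$

Summing over $l$ and over $\pi_k$, we obtain from Lemma 3.4 that

$$\Big\|\sum_{l=2k+1}^n\mu_l(t_1^l-t_k^l)\Big\|\le6K_1\sqrt{S_n}\log k .$$

The point $S_n^{-1}\big(S_{2k}z+\sum_{l=2k+1}^n\mu_lt_k^l\big)$ lies in $C_k$. Hence

$$d(x_n,C_k)\le\frac{6K_1\log k}{\sqrt{S_n}}+\frac{S_{2k}}{S_n}R .$$

Since $S_{2k}\le(3+2a)k^2$, the second estimate follows.

In particular, every weak cluster point of $\{x_n\}$ belongs to $\bigcap_kC_k$. So $\liminf_n\langle Az-u,x_n-z\rangle\ge0$. From

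$$\frac\gamma2\|x_n-z\|^2\le f(x_n)-f(z)-\langle Az-u,x_n-z\rangle,$$

we conclude that $x_n\to z$. □

For $A=I$ and $v_0=u$, the point $x_n$ above is the output of a scheme with $n$ sweeps. The next theorem shows that no process with this property can replace $\log k$ by a smaller order. This remains true if the constant may depend on the problem and the estimate is required only after a prescribed delay.

**Theorem 5.2.** *For each $n$, fix a scheme with $n$ sweeps which uses finitely many of the sets $C_1,C_2,\dots$, and denote its output by $x_n$. Let $\eta_k>0$ satisfy $\eta_k/\log k\to0$, and let $n_1,n_2,\dots$ be any positive integers. Then there are closed linear subspaces $C_k$ of $\ell^2$ and $u\in\ell^2$ such that*

$$\sup_{k\ge1}\ \sup_{n\ge n_k}\frac{n\,d(x_n,C_k)}{\eta_k}=\infty .$$

*Proof.* For each $j\ge1$, choose $N(j)\ge4$ with $\max_{k\le N(j)}\eta_k\le4^{-j}\log N(j)$. Choose an integer $m_j\ge\max\{\log N(j),n_1,\dots,n_{N(j)}\}$.

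Apply Theorem 4.1(1) to the scheme for $x_{m_j}$, with all sets of index greater than $N(j)$ equal to the whole space. We obtain a Euclidean space $H_j$, subspaces $C_{k,j}$ and a unit vector $u_j$. In $\bigoplus_jH_j\cong\ell^2$, put $C_k=\bigoplus_jC_{k,j}$ and $u=(2^{-j}u_j)_j$. The schemes act linearly and separately on the summands. Thus, for some $k\le N(j)$,

$$\frac{m_j\,d(x_{m_j},C_k)}{\eta_k}\ge\frac{2^{-j}\log N(j)}{1400\,\eta_k}\ge\frac{2^j}{1400}. \qquad\square$$

Finally, we remove the assumption on the order. A number of projections proportional to $N$ is never enough to guarantee a fixed reduction. The homogeneous patterns in the proof are those which occur in the Ramsey theory of ordered matchings [5].

**Theorem 5.3.** *For every integer $r\ge1$ and every $\varepsilon>0$ there is $N_0$ with the following property. If a scheme for $N\ge N_0$ sets makes at most $rN$ projections, in any preassigned order, then there are linear subspaces $C_1,\dots,C_N$ of a Euclidean space and a unit vector $u$ for which $\max_kd(x,C_k)\ge1-\varepsilon$.*

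*Proof.* At least $N/2$ indices occur at most $2r$ times. So at least $N/(4r+2)$ of them occur the same number $q\le2r$ of times. For such an index $i$, let $\tau_1(i)<\dots<\tau_q(i)$ be its positions in $\sigma$. Colour each pair $i<j$ by the relative order of these $2q$ positions.

Ramsey's theorem states that a colouring of the pairs of a sufficiently large set with a fixed number of colours has a monochromatic subset of any prescribed size. Let $B$ be such a subset, with $|B|\ge3$, and put $C_k=H$ for $k\notin B$. By Theorem 4.1(2), it is enough to show that the resulting scheme has $2r$ sweeps. This is clear if $q=0$.

Call $l<q$ a *break* if $\tau_l(i)<\tau_{l+1}(j)$ for all $i,j\in B$. The breaks divide $\{1,\dots,q\}$ into intervals $[a,b]$, and the corresponding occurrences form consecutive pieces of the restricted sequence. If $a=b$, the piece is monotone because $B$ is monochromatic.

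Let $a\le l<b$. Since $l$ is not a break, the inequality $\tau_{l+1}(i)<\tau_l(j)$ holds for all $i<j$ in $B$, or for all $i>j$ in $B$. Accordingly, $\tau_l$ and $\tau_{l+1}$ are both increasing or both decreasing. So the same alternative holds throughout the interval, say the first.

We claim that $\tau_l(i)<\tau_a(j)$ for $i<j$ and $a\le l\le b$. This holds for $l=a$. If it holds for some $l<b$, take $i<i'<j$ in $B$. Then $\tau_{l+1}(i)<\tau_l(i')<\tau_a(j)$, and the inequality for $l+1$ extends to all pairs because $B$ is monochromatic. For $l=b$, the claim says that the piece is nondecreasing. Thus there are at most $q$ monotone pieces. □

**Remark.** Theorem 5.3 is qualitative. We have not determined the optimal rate for arbitrary orders, or for general nonexpansive mappings in place of projections.
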